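\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\lse}{lse}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\avg}{avg}

\title{\normalfont Pointwise Majorization with Constant One for Mixed Tail
Sums with Applications in Ergodic Diffusions and Empirical Processes}
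\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chaining bounds a mixed-tail process by a Gaussian term and an exponential
term, from above only and with unspecified constants. For sums of
independent processes, we show that the Gaussian term is exact and that the
exponential term controls the error in both directions. Let
$Z=X_1+\cdots+X_n$, where the summands are centered and have sub-exponential
increments for a pseudo-metric $d$ on $T$. Let $G$ be the centered Gaussian
process with the same covariance. For every drift $c$ that is bounded above,
we prove
\[
\Big|\EE\sup_{t}\{Z_t+c(t)\}-\EE\sup_{t}\{G_t+c(t)\}\Big|
\le C\,\gamma_1(T,d)\log^5(en).
\]
The covariance is arbitrary, and the bound is optimal up to logarithms on
every metric space with at most $e^n$ points. It follows from a pointwise
theorem in which each index pays only its own Fernique--Talagrand functional
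of order one. Consequently, $Z$ and $G$ have the same simultaneous
envelopes, up to a factor $1+\varepsilon$ and a term that involves $d$
alone. The proof combines a differentially private choice of the maximizer
with a concavity property in the covariance, which comes from the
matrix-valued Pr\'ekopa theorem. As applications, we obtain matching upper
and lower envelopes for stationary diffusions, and the rate
$n^{-1/2}\log^4n$ for expected suprema of empirical processes over
infinite-dimensional classes such as H\"older balls of sufficient smoothness.
\end{abstract}

\section{Introduction}

Sums of independent random functions are a principal source of mixed-tail
processes. Suppose that $Z=X_1+\cdots+X_n$ is centered and that every summand
is Lipschitz for a pseudo-metric $d$ on $T$. Bernstein's inequality then
controls the increments of $Z$ by $d$ and by
$\sigma(s,t):=\|Z_s-Z_t\|_{L^2}$, and generic chaining
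\citep{talagrand2014,dirksen2015} gives
\begin{equation}\label{eq:classical}
\EE\sup_tZ_t\le C\{\gamma_2(T,\sigma)+\gamma_1(T,d)\}.
\end{equation}
Up to constants, $\gamma_2(T,\sigma)$ is the expected supremum of the
Gaussian process $G$ that has the covariance of $Z$. The central limit
theorem suggests a stronger reading of \eqref{eq:classical}: the first term
should be $\EE\sup G$ itself, and the second should bound the difference
between the two suprema.

\citet{hu2026}, following \citet{xu2026}, proved a pointwise form of
\eqref{eq:classical}. Fix an anchor $t_0$ at which the process vanishes, and
one prior for each metric. With probability $1-\delta$, for all $t$ at once,
\begin{equation}\label{eq:hsl}
|Z_t|\le C\Big\{\Phi_2(t)+\sigma(t,t_0)\sqrt{\log(e/\delta)}\Big\}
+C\Big\{\Phi(t)+v(t)\log(e/\delta)\Big\}.
\end{equation}
Here, for the prior $\mu$ attached to $d$,
\begin{equation}\label{eq:Phi}
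v(t):=d(t,t_0),\qquad
\Phi(t):=\int_0^{4v(t)}\log\frac1{\mu(B_d(t,r))}\,dr,
\end{equation}
and $\Phi_2$ is the analogous integral for $\sigma$, with the square root of
the logarithm. They ask how the priors should be chosen, what the sharp
constants are, and when matching lower envelopes exist.

We resolve these questions for the Gaussian regime of independent sums. Our
main theorem says that, for every drift $c$,
\begin{equation}\label{eq:intro-main}
\EE\sup_t\{Z_t+c(t)-P(t)\}\le\EE\sup_t\{G_t+c(t)\},
\end{equation}
and that the same holds with $Z$ and $G$ exchanged. Up to logarithms and a
small additive constant, the penalty $P(t)$ is $\Phi(t)+v(t)$. The metric
$\sigma$ does not enter it. It follows that the first bracket in
\eqref{eq:hsl}, together with its constant, can be replaced by
$1+\varepsilon$ times \emph{any} envelope of $G$, at the price of a larger
coefficient on the second bracket. In the other direction, every envelope of
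$Z$ produces an envelope of $G$ in the same way. Taking the worst index in
\eqref{eq:intro-main} gives
\begin{equation}\label{eq:intro-global}
|\EE\sup Z-\EE\sup G|\le C\,\gamma_1(T,d)\log^5(en).
\end{equation}

Earlier comparisons with constant one work at a single scale. For $p$
indices, \citet{talagrand2002}, \citet{chatterjee2005} and
\citet{sharma2024} bound the error through $\log p$ and norms of the
summands. In the usual normalization their rates are $n^{-1/6}$ or
$n^{-1/4}$. \citet{cck2014} treat suprema of empirical processes by applying
such a bound to a net. The rate $n^{-1/2}$ for rectangles under arbitrary
covariance was recently reached by \citet{lopes2026}, \citet{cckk2026} and
\citet{he2026}. These results control distribution functions, but they still
multiply the largest amplitude of a summand by the entropy of the whole
index set. For infinite-dimensional classes this costs a power of $n$.
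Consider the unit ball of $C^\alpha([0,1]^k)$ with $\alpha>k$. Even an error
of $(\log p)/\sqrt n$ on a net, with Dudley's bound for the remainder, yields
only $n^{-(2\alpha-k)/(4\alpha+2k)}$. Our theorem yields $n^{-1/2}\log^4n$.
The closest multiscale result that we know is Talagrand's lower bound for
Bernoulli processes \citep[Chapter~5]{talagrand2014}. It shows that the
Bernoulli and Gaussian widths agree up to a constant factor when
$\gamma_1(T,\|\cdot\|_\infty)$ is small.

The difficulty is the following. The probability that a given index
maximizes a Gaussian process is log-concave in the drift. As a result, the
third derivative of a smoothed maximum is at most a supremum norm times a
Fisher information. This observation is used for rectangles by
\citet{he2026}. It cannot be applied along a chain of partitions, because
the probability that the maximizer lies in a \emph{cell} need not be
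log-concave. We therefore decompose each summand in a way that depends on
the current law of the maximizer. Two facts show that a good decomposition
exists. First, a near-maximizer can be selected by a differentially private
rule, a multiscale version of report noisy max \citep{dwork2014}; see
\citet{steinke2017} for an earlier use of private selection to bound maxima.
This makes the Gaussian value robust to $\ell_1$-small changes of its
coefficients. Second, when the law of the selected index is fixed, that value
is concave in the covariance. We deduce this from the matrix-valued
Pr\'ekopa theorem of \citet{raufi2013} and \citet{cordero2019}. Concavity
turns the global robustness into a local inequality for the Hessian.

We give two applications. For the occupation process of a stationary scalar
diffusion, the first application of \citet{hu2026}, we obtain upper and lower
envelopes at a finite horizon. For empirical and Bernoulli processes, we
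obtain Gaussian approximations of expected suprema whose error is governed
by the uniform metric alone.

\paragraph{Paper Structure.}
Section~\ref{sec:main} states the comparison theorem and its optimality.
Section~\ref{sec:envelopes} converts it into a statement about envelopes.
Sections~\ref{sec:diffusion} and~\ref{sec:empirical} contain the
applications, and Section~\ref{sec:discussion} describes what remains open.
The cited tools and the proofs are in the appendices.

\section{Pointwise Gaussian Comparison for Mixed Tail Sums}
\label{sec:main}

Let $(T,d)$ be a separable pseudo-metric space with an anchor $t_0$, and let
$\mu$ be a Borel probability measure on $T$. Balls are closed, and $v$ and
$\Phi$ are given by \eqref{eq:Phi}. Unless stated otherwise, $C$ denotes a
positive absolute constant whose value may change from line to line.

Let $X_1,\ldots,X_n$ be independent, centered, real-valued processes on $T$
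with $X_i(t_0)=0$. Their laws may differ. We assume that
\begin{equation}\label{eq:subexp}
\PP\{|X_i(s)-X_i(t)|>x\,d(s,t)\}\le2e^{-x},
\qquad s,t\in T,\ x\ge0.
\end{equation}
We call the summands \emph{bounded} if, in addition,
$|X_i(s)-X_i(t)|\le d(s,t)$ almost surely. Put $Z_t:=\sum_iX_i(t)$, and let
$G$ be the centered Gaussian process with the covariance of $Z$. To avoid
questions of measurability, suprema are taken over an arbitrary nonempty
countable set $S\subseteq T$.

\begin{theorem}[Pointwise Gaussian comparison]\label{thm:main}
Suppose that $v\le D<\infty$ on $S$. For $u\ge1$, put $\Lambda:=u+\log n$ and
\[
P(t):=C\Lambda^5\{\Phi(t)+u\,v(t)+De^{-u}\}.
\]
Then, for every $c:S\to\RR$,
\begin{align*}
\EE\sup_{t\in S}\{Z_t+c(t)-P(t)\}&\le\EE\sup_{t\in S}\{G_t+c(t)\},\\
\EE\sup_{t\in S}\{G_t+c(t)-P(t)\}&\le\EE\sup_{t\in S}\{Z_t+c(t)\}.
\end{align*}
For bounded summands, $\Lambda^5$ can be replaced by $\Lambda^4$.
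\end{theorem}

The theorem needs no lower bound on a variance or on an eigenvalue. The
drift is unrestricted, so it may represent a population risk, a regularizer
or a constraint. Since the penalty sits inside the supremum, a complex region
of $S$ matters only when the drift makes it competitive. Choosing a
majorizing measure for $\mu$ gives the global form.

\begin{corollary}\label{cor:global}
If $\gamma_1(T,d)<\infty$ and $c$ is bounded above, then
\[
\Big|\EE\sup_{S}(Z+c)-\EE\sup_{S}(G+c)\Big|\le C\,\gamma_1(T,d)\log^5(en).
\]
For bounded summands, the exponent $5$ can be replaced by $4$.
\end{corollary}

Here $\gamma_\alpha(T,d):=\inf\sup_t\sum_{k\ge0}2^{k/\alpha}d(t,T_k)$, the
infimum being over subsets with $|T_0|=1$ and $|T_k|\le2^{2^k}$. The next
result shows that $\gamma_1$ is the right functional for each individual
space.

\begin{proposition}[Optimality]\label{prop:lower}
Let $(T,d)$ be a metric space with $2\le|T|\le e^n$. There are independent,
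identically distributed, bounded summands and a drift $c$ for which
\[
\Big|\EE\max_{T}(Z+c)-\EE\max_{T}(G+c)\Big|
\ge\frac{\gamma_1(T,d)}{C\log(en)}.
\]
\end{proposition}

The three statements are proved in Appendix~\ref{app:main}.

\section{Pointwise Majorization with Constant One}
\label{sec:envelopes}

We call $M:S\to[0,\infty]$ a \emph{$\delta$-envelope} of a process $U$ if
\[
\PP\{|U_t|\le M(t)\text{ for all }t\in S\}\ge1-\delta.
\]
We keep the setting of Section~\ref{sec:main}, but $v$ may now be unbounded.

\begin{theorem}[Transfer of envelopes]\label{thm:envelope}
Let $\varepsilon,\delta\in(0,1)$, and put
\[
\Lambda_*:=\log\frac{en}{\varepsilon\delta},\qquad
Q(t):=C\varepsilon^{-2}\Lambda_*^5\{\Phi(t)+\Lambda_*v(t)\}.
\]
If $M$ is a $\delta$-envelope of one of the processes $Z$ and $G$, then
$(1+\varepsilon)\max\{M,Q\}$ is a $(1+\varepsilon)\delta$-envelope of the
other.
\end{theorem}

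For a normalized sum, $d$ and hence $Q$ carry a factor $n^{-1/2}$, whereas
Gaussian envelopes do not. Wherever $M\ge Q$, only a factor $1+\varepsilon$
is lost, in the width and in the failure probability. No prior for the
Gaussian metric is required: $M$ can be calibrated by any method, including
simulation of $G$.

The direction from $Z$ to $G$ gives lower envelopes. It shows that, above
the level $Q$, neither the Gaussian complexity nor the Gaussian confidence
term in \eqref{eq:hsl} can be avoided on any part of the index set.

\begin{corollary}[Lower envelopes]\label{cor:lower}
Let $\delta\le1/4$, and define $Q$ with $\varepsilon=1/2$. If $M$ is a
$\delta$-envelope of $Z$, then every nonempty finite $H\subseteq S$ satisfies
\[
\gamma_2(H,\sigma)+\max_{t\in H}\sigma(t,t_0)\sqrt{\log(1/\delta)}
\le C\max_{t\in H}\max\{M(t),Q(t)\}.
\]
\end{corollary}

The proofs are in Appendix~\ref{app:envelopes}.

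\section{Two-Sided Envelopes for Diffusion Empirical Processes}
\label{sec:diffusion}

Consider the scalar diffusion
$d\mathsf X_s=b(\mathsf X_s)\,ds+\varsigma(\mathsf X_s)\,d\mathsf W_s$, where
$\mathsf W$ is a Brownian motion. We impose the same conditions as
\citet{hu2026}.

\begin{assumption}\label{ass:diffusion}
The coefficients are globally Lipschitz, and $|\varsigma|$ is bounded above
and away from zero. For some $\gamma>0$, we have
$\operatorname{sgn}(x)\,b(x)/\varsigma^2(x)\le-\gamma$ whenever $|x|$ is
large.
\end{assumption}

The diffusion is started from its invariant law $\nu$. Let $(f_t)_{t\in T}$
be bounded Borel functions with $f_{t_0}=0$, and write
$\bar f:=f-\nu(f)$. For a horizon $\tau\ge1$, define
\[
Z^\tau_t:=\frac1{\sqrt\tau}\int_0^\tau\bar f_t(\mathsf X_s)\,ds .
\]
Let $G$ be the centered Gaussian process to which $Z^\tau$ converges in
finite-dimensional distributions. Its covariance is computed by
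\citet{vdv2005}. Let $d$ be any separable pseudo-metric with
\[
d(s,t)\ge\tau^{-1/2}\|\bar f_s-\bar f_t\|_\infty .
\]

\begin{theorem}\label{thm:diffusion}
Under Assumption~\ref{ass:diffusion}, the conclusions of
Theorems~\ref{thm:main} and~\ref{thm:envelope} and of
Corollaries~\ref{cor:global} and~\ref{cor:lower} hold for the pair
$(Z^\tau,G)$. They hold with $n:=\lceil\tau\rceil$, with exponent $5$, and
with constants that depend only on $b$ and $\varsigma$.
\end{theorem}

For instance, over a countable class $\cF$ that contains zero and has
$\gamma_1(\cF,\|\cdot\|_\infty)<\infty$,
\[
\Big|\EE\sup_{\cF}Z^\tau-\EE\sup_{\cF}G\Big|
\le C_{b,\varsigma}\,\gamma_1(\cF,\|\cdot\|_\infty)\,
\frac{\log^5(e\tau)}{\sqrt\tau}.
\]
In the occupation bound of \citet{hu2026}, the two long-run-variance terms
are thus replaced by an exact Gaussian envelope, and a converse holds. The
proof is in Appendix~\ref{app:diffusion}.

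\section{Gaussian Approximation for Empirical and Bernoulli Processes}
\label{sec:empirical}

Let $\xi_1,\ldots,\xi_n$ be independent with common law $\mathsf P$. Let
$\mathbb G_n(f):=n^{-1/2}\sum_i\{f(\xi_i)-\mathsf Pf\}$, and let
$G_{\mathsf P}$ be the corresponding Brownian bridge.

\begin{corollary}\label{cor:empirical}
Let $\cF$ be a countable class of bounded measurable functions with
$\gamma_1(\cF,\|\cdot\|_\infty)<\infty$. For every $\mathsf P$ and every
$c:\cF\to\RR$ that is bounded above,
\[
\Big|\EE\sup_{\cF}(\mathbb G_n+c)-\EE\sup_{\cF}(G_{\mathsf P}+c)\Big|
\le C\,\gamma_1(\cF,\|\cdot\|_\infty)\,\frac{\log^4(en)}{\sqrt n}.
\]
\end{corollary}

The functional $\gamma_1$ is at most a constant times the integral of the
metric entropy. The unit ball of $C^\alpha([0,1]^k)$ has entropy
$O(r^{-k/\alpha})$ in the supremum norm \citep{kt1959}, so the rate is
$n^{-1/2}\log^4(en)$ whenever $\alpha>k$. The choice
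$c(f)=\sqrt n\,\mathsf Pf$ is allowed. It shows that the expected optimal
value of an empirical optimization problem over such a class is within
$O(n^{-1}\log^4n)$ of that of its Gaussian counterpart. No margin or
curvature condition is involved.

\begin{corollary}\label{cor:bernoulli}
Let $T\subset\RR^n$ be bounded. If $\epsilon$ is a vector of independent
uniform signs and $g$ is a standard Gaussian vector, then
\[
\Big|\EE\sup_{t\in T}\ip{\epsilon}{t}-\EE\sup_{t\in T}\ip gt\Big|
\le C\,\gamma_1(T,\|\cdot\|_\infty)\log^4(en).
\]
\end{corollary}

Both corollaries are verified in Appendix~\ref{app:empirical}.

\section{Discussion}\label{sec:discussion}

For independent sums, the two regimes of a mixed-tail bound have different
roles. The Gaussian regime gives the value of the supremum. The exponential
regime gives the error of that value, index by index.

Three questions remain. First, our upper and lower bounds differ by powers
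of $\log n$. We expect Corollary~\ref{cor:global} to hold without
logarithms, but our argument does not give this.

Second, Theorem~\ref{thm:envelope} is obtained by differencing integrated
tails, which is the source of the factor $\varepsilon^{-2}$. It identifies
the leading constant, but it is not a Berry--Esseen bound at the rate of
Corollary~\ref{cor:global}.

Third, our processes are real-valued and are built from independent pieces.
Gaussian chaos is not of this form. A version of Theorem~\ref{thm:main} for
quadratic chaos, with $d$ the operator norm, seems to require a
noncommutative form of Lemma~\ref{lem:remainder}.

\appendix

\section{Mathematical Tools}\label{app:tools}

We use Gaussian integration by parts, Gaussian concentration, Bernstein's
inequality and the majorizing measure theorem in their usual forms. The
other external results are the following.

\begin{lemma}[\citet{prekopa1973}]\label{lem:prekopa}
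If $g(x,y)\ge0$ is log-concave, then $x\mapsto\int g(x,y)\,dy$ is
log-concave.
\end{lemma}

Let $E$ be a Euclidean space. A $C^2$ function $g$ from $\RR^m$ to the
positive definite operators on $E$ is \emph{log-concave in the sense of
Nakano}, or \emph{N-log-concave}, if at every point and for all
$b_1,\ldots,b_m\in E$,
\begin{equation}\label{eq:nakano}
\sum_{i,j}\ip{(\partial_i\partial_jg)b_i}{b_j}
\le\Big\langle g^{-1}\sum_i(\partial_ig)b_i,\ \sum_j(\partial_jg)b_j
\Big\rangle.
\end{equation}

\begin{lemma}[\citet{raufi2013}; {\citet[Theorem~1]{cordero2019}}]
\label{lem:raufi}
If $g(x,y)$ is N-log-concave and $\int\|g(x,y)\|\,dy<\infty$ for every $x$,
then $x\mapsto\int g(x,y)\,dy$ is N-log-concave.
\end{lemma}

In our use of this lemma, every $x$-derivative of $g$ is dominated by an
integrable function of $y$, so the integral is smooth.

\begin{lemma}[Gaussian interpolation]\label{lem:heat}
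Let $f$ be smooth, with all derivatives of positive order bounded. Let
$\Sigma$ and $\Sigma+B$ be positive semidefinite, and let
$G_s\sim N(0,\Sigma+sB)$. Then
$\frac d{ds}\EE f(G_s)=\frac12\EE\tr(B\nabla^2f(G_s))$ on $[0,1]$.
\end{lemma}

\begin{lemma}[{\citet[Chapter~VI]{asmussen2003}}]\label{lem:regenerative}
Let $\mathsf X$ be a stationary regenerative process with marginal law $\nu$,
whose cycle length has mean $m$ and finite variance. For bounded $f$, the
integral $I$ of $\bar f(\mathsf X_s)$ over one cycle is centered, and
$\tau^{-1/2}\int_0^\tau\bar f(\mathsf X_s)\,ds$ converges in law to
$N(0,\EE I^2/m)$.
\end{lemma}

\section{Proofs in Section~\ref{sec:main}}\label{app:main}

By monotone convergence, it suffices to prove Theorem~\ref{thm:main} on a
finite set $K\subseteq S$ on which $\Phi$ is finite. We may assume that
$|K|\ge2$ and $D>0$. Processes are regarded as random vectors in $\RR^K$,
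and $\max x$ denotes the largest coordinate of $x$.

\subsection{Chains}

Put $r_k:=2^{-k}D$ for $k\ge0$. We define $\pi_k:K\to K\cup\{t_0\}$ greedily.
First send every $t$ with $v(t)\le r_k$ to $t_0$. Among the unassigned
points, choose $x$ with the largest value of $\mu(B_d(x,r_k/2))$. Send to
$x$ all unassigned points within distance $r_k$ of it, and repeat. Then
$\pi_0\equiv t_0$ and $d(t,\pi_kt)\le r_k$.

For a chosen center $x$, put $\ell_k(x):=\log(1/\mu(B_d(x,r_k/2)))$, and put
$\ell_k(t_0):=0$. For $k\ge1$, the $k$th \emph{link} of $t$ is
$e_k(t):=(\pi_kt,\pi_{k-1}t)$. It equals the trivial link $o:=(t_0,t_0)$
exactly when $v(t)\le r_k$. For a link $e=(x,x')\ne o$ at level $k$, set
$h_k(e):=\ell_k(x)+\ell_{k-1}(x')+\log2$. Finally, define
\[
\Gamma(t):=\sum_{k\ge1:\ e_k(t)\ne o}r_k\{h_k(e_k(t))+u\}+8De^{-u}.
\]
The function $\Gamma$ does not depend on $n$.

\begin{lemma}\label{lem:chain}
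For each $k\ge1$, we have $\sum_{e\ne o}\exp(-h_k(e))\le1$. Moreover,
\[
v(t)+8De^{-u}\le\Gamma(t)\le8\{\Phi(t)+u\,v(t)+De^{-u}\}.
\]
\end{lemma}

\begin{proof}
The centers chosen at level $k$ are more than $r_k$ apart, so their balls of
radius $r_k/2$ are disjoint. Hence $\exp(-\ell_k)$ sums to at most $1$ over
these centers, and to at most $2$ when $t_0$ is included. This proves the
first claim.

If $r_k<v(t)$, the greedy rule gives
$\ell_k(\pi_kt)\le\log(1/\mu(B_d(t,r)))$ for $r_k/4<r\le r_k/2$. Therefore
$\sum_kr_k\ell_k(\pi_kt)\le4\Phi(t)$. Also,
$v(t)\le\sum_{k:r_k<v(t)}r_k\le2v(t)$. The bounds on $\Gamma$ follow.
\end{proof}

For integrable random vectors $U$ and $V$, we write $U\approx_\kappa V$ if,
for every $c\in\RR^K$,
\[
\EE\max(U+c-\kappa\Gamma)\le\EE\max(V+c),\qquad
\EE\max(V+c-\kappa\Gamma)\le\EE\max(U+c).
\]
Our goal is $Z\approx_{C\Lambda^5}G$. The relation is transitive, with the
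constants adding. It scales linearly, and it is unchanged when the same
deterministic vector is added to both sides. If it holds conditionally with
a deterministic $\kappa$, then it holds unconditionally. Finally,
\begin{equation}\label{eq:coupling}
\EE\max\{\pm(U-V)-\kappa\Gamma\}\le0\text{ for both signs}
\quad\Longrightarrow\quad U\approx_\kappa V.
\end{equation}

Let $L:=\lceil\Lambda/\log2\rceil$. We call a random vector $U$
\emph{negligible} if it is a finite sum $U(t)=\sum_kU_k(e_k(t))$ with
$U_k(o)=0$, where for both signs and every link $e$,
\[
\log\EE\exp(\pm U_k(e)/r_k)\le
\begin{cases}1,&k\le L,\\4n,&k>L.\end{cases}
\]

\begin{lemma}\label{lem:negligible}
If $U$ is negligible, then $\EE\max(\pm U-\Gamma)\le0$.
\end{lemma}

\begin{proof}
Bounding the maximum at each level by a sum of exponentials gives
\[
\max(U-\Gamma)+8De^{-u}\le\sum_{k\ge1}r_k
\log\Big(1+\sum_{e\ne o}\exp\{U_k(e)/r_k-h_k(e)-u\}\Big).
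\]
By Jensen's inequality and Lemma~\ref{lem:chain}, the mean of the right side
is at most $De^{1-u}+5nr_L\le8De^{-u}$. The same applies to $-U$.
\end{proof}

Let $\cB$ be the set of vectors $z(t)=\sum_{k=1}^Lz_k(e_k(t))$ with
$z_k(o)=0$ and $|z_k|\le r_k$. This set is convex and symmetric. Every
$z\in\cB$ satisfies $\|z\|_\infty\le D$ and
\begin{equation}\label{eq:lip}
z(s)-z(t)\le2\sum_{k=1}^Lr_k\one\{e_k(s)\ne e_k(t)\}.
\end{equation}

\subsection{A smoothed maximum}

Let $\eta:=De^{-u}/\log|K|$ and $\lse(x):=\eta\log\sum_te^{x_t/\eta}$. Its
gradient is a probability vector, and
\begin{equation}\label{eq:lse}
\lse(x)-\eta\log|K|\le\ip{\nabla\lse(x)}x\le\max x\le\lse(x).
\end{equation}
Attach an independent standard logistic variable $\xi_{k,e}$ to each link
$e$ of each level $k\le L$, including $o$. The logistic density is smooth
and log-concave, its logarithm is $1$-Lipschitz, and $\EE e^{\xi/2}=\pi/2$.
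Define
\[
Y(t):=2L\sum_{k=1}^Lr_k(\xi_{k,e_k(t)}-\xi_{k,o}),\qquad\Psi:=5L\Gamma.
\]
Since $\pi^2/4<e$, the vector $Y/(4L)$ is negligible. As
$\Gamma\ge8De^{-u}$, we obtain
\begin{equation}\label{eq:noise}
\EE\max(Y-\Psi)\le-\eta\log|K|.
\end{equation}

The next lemma provides a randomized choice of a near-maximizer that is
insensitive to shifts in $\cB$.

\begin{lemma}[Private selection]\label{lem:private}
For $0<\theta\le1$, let $q^\theta(x):=\EE\nabla\lse(x+Y/\theta)$. For all
$x\in\RR^K$, $z\in\cB$ and $t\in K$,
\[
|\ip{\nabla q^\theta_t(x)}z|\le\theta q^\theta_t(x),\qquad
\ip{q^\theta(x)}{x+\Psi/\theta}\ge\lse(x).
\]
\end{lemma}

\begin{proof}
Fix $t$ and $a>0$. Increase each of the $L$ variables $\xi_{k,e_k(t)}$ by
$a\theta/L$. By \eqref{eq:lip}, this raises $(Y(t)-Y(s))/\theta$ by at least
$a(z(s)-z(t))$, for every $s$. The function $\partial_t\lse$ is increasing
in the differences between coordinate $t$ and the other coordinates. The
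shift changes the joint logistic density by a factor of at least
$e^{-a\theta}$. Hence $q_t^\theta(x+az)\ge e^{-a\theta}q_t^\theta(x)$.
Differentiating at $a=0$, for $z$ and for $-z$, proves the first claim.

For the second, apply \eqref{eq:lse} at $x+Y/\theta$ and take expectations:
\[
\ip{q^\theta(x)}{x+\Psi/\theta}
\ge\EE\lse(x+Y/\theta)-\eta\log|K|-\theta^{-1}\EE\max(Y-\Psi).
\]
Now use Jensen's inequality, \eqref{eq:noise} and $\theta\le1$.
\end{proof}

For a positive semidefinite matrix $\Sigma$, let $G_\Sigma\sim N(0,\Sigma)$
be independent of $Y$, and put
\[
F_\Sigma(x):=\EE\lse(x+Y+G_\Sigma)\ge\max x.
\]
At a given pair $(x,\Sigma)$, we write
\[
p:=\nabla F_\Sigma(x),\qquad W:=\nabla^2F_\Sigma(x),\qquad
\cE(y,z):=\ip y{Wz},\qquad(Az)_t:=\frac{(Wz)_t}{p_t}.
\]
We abbreviate $\cE(z):=\cE(z,z)$ and $\EE_py:=\ip py$. The vector $p$ is a
strictly positive probability vector. The Hessian has the form
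\begin{equation}\label{eq:laplacian}
(Wz)_t=\sum_{s\ne t}w_{st}(z_t-z_s),\qquad w_{st}=w_{ts}>0.
\end{equation}
In particular, it is positive definite on $E:=\one^\perp$. Since
$p=\EE q^1(x+G_\Sigma)$, Lemma~\ref{lem:private} gives
\begin{equation}\label{eq:score}
\|Az\|_\infty\le1,\qquad z\in\cB.
\end{equation}
Each $\partial_t\lse$ is log-concave. By Lemma~\ref{lem:prekopa}, so is
$\partial_tF_\Sigma$, and therefore
\begin{equation}\label{eq:logconcave}
\partial_tF_\Sigma(x+y)\le p_t\exp\{(Ay)_t\},\qquad y\in\RR^K.
\end{equation}

\begin{lemma}[Concavity in the covariance]\label{lem:concave}
Let $p$ and $W$ be evaluated at $(x,\Sigma)$, and define
\[
\mathcal U(\Sigma'):=\min_{y\in\RR^K}\{F_{\Sigma'}(y)-\ip py\}.
\]
For every positive semidefinite $\Sigma'$,
\[
\mathcal U(\Sigma')\le\mathcal U(\Sigma)+\tfrac12\tr\{W(\Sigma'-\Sigma)\}.
\]
\end{lemma}

\begin{proof}
We first show that $g:=\nabla^2\lse$, restricted to $E$, is N-log-concave.
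This is the real form of a classical curvature property of the Fubini--Study
metric. By scaling, take $\eta=1$. Let $I\in K$ have law $q:=\nabla\lse$, and
let $\epsilon$ be the $I$th basis vector minus $q$. The derivatives of
$\lse$ of order at least two are the cumulants of $\epsilon$. Let $B$ be the
matrix with columns $b_i$, let $B_0$ be its symmetric part, and put
$\chi:=\ip\epsilon{B\epsilon}$. The formulas for the third and fourth
cumulants give
\[
\sum_i(\partial_ig)b_i=\EE[\chi\epsilon],\qquad
\sum_{i,j}\ip{(\partial_i\partial_jg)b_i}{b_j}
=\Var\chi-2\tr(gB_0gB_0)\le\Var\chi.
\]
Since $\chi$ is a function of $I$, we can write
$\chi-\EE\chi=\ip y\epsilon$ with $y\in E$. Then $\EE[\chi\epsilon]=gy$. The
right side of \eqref{eq:nakano} is therefore $\ip y{gy}=\Var\chi$, which
proves the claim.

Property \eqref{eq:nakano} is preserved by affine substitutions of the
variable. It is also preserved on multiplying $g$ by $e^{-V}$, where $V$ is
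smooth and convex. Indeed, the terms with first derivatives of $V$ agree on
the two sides, and the left side gains
$-e^{-V}\sum_{i,j}\partial_i\partial_jV\ip{gb_i}{b_j}\le0$. Now
$Y+G_{\Sigma'}$ is a linear image of independent logistic and standard
Gaussian variables. Lemma~\ref{lem:raufi} shows that $\nabla^2F_{\Sigma'}$
is N-log-concave for every $\Sigma'$.

Put $B:=\Sigma'-\Sigma$ and $F(y,s):=F_{\Sigma+sB}(y)$ for $s\in[0,1]$. By
Lemma~\ref{lem:heat}, $\partial_sF=\frac12\tr(B\nabla^2F)$, and the same
equation holds for the derivatives of $F$. Apply \eqref{eq:nakano} to
$\nabla^2F$, taking for $b_i$ the projection onto $E$ of the $i$th column of
$B$. The result is
\begin{equation}\label{eq:schur}
\partial_s^2F\le
\ip{(\nabla^2F)^{-1}\nabla\partial_sF}{\nabla\partial_sF}.
\end{equation}
The function $F(y,s)-\ip py$ is invariant under adding constants to $y$. On
$E$ it is strictly convex and bounded below by the coercive function
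$\max y-\ip py$. Its minimizer in $E$ is therefore continuous in
$s\in[0,1]$, and it is smooth on $(0,1)$ by the implicit function theorem.
The first derivative of $s\mapsto\mathcal U(\Sigma+sB)$ is $\partial_sF$ at
the minimizer. The second derivative is the left side of \eqref{eq:schur}
minus the right side, so the function is concave. At $s=0$ the point $x$ is
a minimizer, and the derivative equals $\frac12\tr(WB)$.
\end{proof}

\subsection{The Taylor remainder}

Fix $(x,\Sigma)$, and define
\begin{align*}
R(z)&:=F_\Sigma(x+z)-F_\Sigma(x)-\ip pz-\tfrac12\cE(z),\\
\cD_\theta(z)&:=\sup_{\omega\in\RR^K}
\big\{\cE(z,\omega)-\tfrac12\cE(\omega)-\theta\,\EE_p|\omega|\big\}.
\end{align*}
By duality, $\cD_\theta(z)$ measures how far the score $Az$ is from being
bounded by $\theta$. We first bound $\cD_\theta$, and then bound $R$ in
terms of it.

\begin{lemma}\label{lem:key}
Let $(z_a)$ be a finite family in $\cB$. Suppose that
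$\Sigma\succeq\lambda\sum_az_az_a^\top$ for some $\lambda>0$. For
$0<\theta\le1$,
\[
\sum_a\cD_\theta(z_a)\le\frac{\ip p\Psi}{\lambda\theta}.
\]
\end{lemma}

\begin{proof}
Choose arbitrary vectors $\omega_a$, and put
$\bar\omega:=\sum_a|\omega_a|$ coordinatewise. Write
$G_\Sigma=\sqrt\lambda\sum_ag_az_a+G^\circ$, where the $g_a$ are standard
Gaussian and all terms are independent. Let
$H:=\sqrt\lambda\sum_ag_a\omega_a$, and let $\Sigma'$ be the covariance of
$G_\Sigma-H$. Lemma~\ref{lem:concave} gives
\begin{equation}\label{eq:key-upper}
\mathcal U(\Sigma')\le\mathcal U(\Sigma)
-\lambda\sum_a\{\cE(z_a,\omega_a)-\tfrac12\cE(\omega_a)\}.
\end{equation}

For a lower bound, fix $y\in\RR^K$ and put $f:=y+Y+G_\Sigma$. We select an
index according to $q^\theta(f)$. Gaussian integration by parts and
Lemma~\ref{lem:private} yield
\[
\EE\ip{q^\theta(f)}H
=\lambda\sum_{a,t}\omega_a(t)\,\EE\ip{\nabla q_t^\theta(f)}{z_a}
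\le\lambda\theta\,\EE\ip{q^\theta(f)}{\bar\omega}.
\]
Since $\lse$ dominates every average of the coordinates,
\begin{align*}
F_{\Sigma'}(y+\lambda\theta\bar\omega+\Psi/\theta)
&\ge\EE\ip{q^\theta(f)}{f-H+\lambda\theta\bar\omega+\Psi/\theta}\\
&\ge\EE\ip{q^\theta(f)}{f+\Psi/\theta}\ge F_\Sigma(y).
\end{align*}
Subtracting $\ip p{y+\lambda\theta\bar\omega+\Psi/\theta}$ and minimizing
over $y$, we obtain
\[
\mathcal U(\Sigma')\ge\mathcal U(\Sigma)
-\lambda\theta\sum_a\EE_p|\omega_a|-\ip p\Psi/\theta.
\]
Compare this with \eqref{eq:key-upper}, and optimize over the $\omega_a$.
\end{proof}

\begin{lemma}\label{lem:remainder}
Let $J\ge1$ be an integer and $\Theta:=\{2^{-1},\ldots,2^{-J}\}$. For every
$z\in\cB$,
\[
|R(z)|\le96J\sum_{\theta\in\Theta}\theta\,\cD_{\theta/2}(z)
+24\cdot2^{-J}\|z\|_\infty.
\]
Consequently, under the assumptions of Lemma~\ref{lem:key},
\begin{equation}\label{eq:remainder}
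\sum_a|R(z_a)|\le\frac{192J^2}{\lambda}\ip p\Psi
+24\cdot2^{-J}\sum_a\|z_a\|_\infty.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: approximation at each amplitude.}
Let $\beta$ range over the integer powers of $2$. Choose a minimizer
$y_\beta$ of $\EE_p(Ay)^2$ subject to $\|y-z\|_\infty\le\beta$, taking
$y_\beta=0$ when $\beta\ge\|z\|_\infty$. Put
\[
m:=Az,\qquad\zeta_\beta:=Ay_\beta,\qquad
I_\beta:=\EE_p\zeta_\beta^2,\qquad V_\beta:=\|W\zeta_\beta\|_1.
\]
The gradient of the objective at $y_\beta$ is $2W\zeta_\beta$. Optimality
therefore gives
\begin{equation}\label{eq:kkt}
(z-y_\beta)_t=\beta\operatorname{sgn}(W\zeta_\beta)_t
\quad\text{whenever }(W\zeta_\beta)_t\ne0.
\end{equation}
Pairing this with $W\zeta_\beta$ and using the symmetry of $W$, we get
\begin{equation}\label{eq:pairing}
\EE_p[m\zeta_\beta]=I_\beta+\beta V_\beta.
\end{equation}

We also have $\|\zeta_\beta\|_\infty\le1$. If $\zeta_\beta$ is constant, it
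is zero, because $\EE_p\zeta_\beta=0$. Otherwise, let $t$ maximize
$\zeta_\beta$. By \eqref{eq:laplacian}, $(W\zeta_\beta)_t>0$. By
\eqref{eq:kkt}, $t$ then maximizes $z-y_\beta$, so $(A(z-y_\beta))_t\ge0$.
Thus $\zeta_\beta(t)\le m(t)\le1$ by \eqref{eq:score}. The minimum is
treated in the same way. In particular, the sums
\[
\mathsf I:=\sum_\beta\beta I_\beta,\qquad
\mathsf V:=\sum_\beta\beta^2V_\beta
\]
are finite, by \eqref{eq:pairing}.

\emph{Step 2: $|R(z)|\le6\mathsf I$.}
Suppose that $\|Ay\|_\infty\le1$. The coordinates of $\nabla R(y)$ sum to
zero. By \eqref{eq:logconcave},
\[
\partial_tR(y)\le p_t\big(e^{(Ay)_t}-1-(Ay)_t\big)\le p_t(Ay)_t^2.
\]
Hence $\|\nabla R(y)\|_1\le2\EE_p(Ay)^2$. Since $I_{2\beta}\le I_\beta$, this
is at most $2I_\beta$ on the segment from $y_{2\beta}$ to $y_\beta$. That
segment has length at most $3\beta$ in the supremum norm. Sum over $\beta$,
using $R(0)=0$ and $y_\beta\to z$ as $\beta\to0$.

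\emph{Step 3: slicing the scores.}
For $\theta\in\Theta$, let
\[
\chi_\theta(r):=\operatorname{sgn}(r)\min\{(|r|-\theta)_+,\theta\},\qquad
\omega_\theta:=\sum_\beta\beta\,\chi_\theta(\zeta_\beta).
\]
For $|r|\le1$, we have $|r-\sum_\theta\chi_\theta(r)|\le2^{-J}$ and
$\sum_\theta\theta|\chi_\theta(r)|\le r^2$. Multiply \eqref{eq:pairing} by
$\beta$ and sum over $\beta<\|z\|_\infty$. These two bounds give
\begin{equation}\label{eq:slices}
\mathsf I+\mathsf V\le\sum_\theta\cE(z,\omega_\theta)+2^{1-J}\|z\|_\infty,
\qquad\sum_\theta\theta\,\EE_p|\omega_\theta|\le\mathsf I.
\end{equation}

For any vector $f$ and any $r\in\RR$, formula \eqref{eq:laplacian} gives
$(W(f-r)_+)_t\le\one\{f_t>r\}(Wf)_t$. Both $Wf$ and $W(f-r)_+$ have
coordinate sum zero, so $\|W(f-r)_+\|_1\le\|Wf\|_1$. The vector
$\chi_\theta(\zeta_\beta)$ is a signed sum of four such positive parts, with
$f=\pm\zeta_\beta$. Thus $\|W\chi_\theta(\zeta_\beta)\|_1\le4V_\beta$. Since
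$|\chi_\theta|\le\theta$,
\[
\cE(\omega_\theta)\le2\sum_\beta\sum_{\beta'\le\beta}
\beta\beta'\cdot\theta\cdot4V_\beta=16\theta\mathsf V.
\]
Using $\omega_\theta/(8J\theta)$ in the definition of $\cD_{\theta/2}(z)$,
we find
\[
\cE(z,\omega_\theta)\le8J\theta\,\cD_{\theta/2}(z)+\frac{\mathsf V}J
+\frac\theta2\EE_p|\omega_\theta|.
\]
Insert this in \eqref{eq:slices}. The term $\mathsf V$ cancels, and
\[
\mathsf I\le16J\sum_\theta\theta\,\cD_{\theta/2}(z)+4\cdot2^{-J}\|z\|_\infty.
\]
Step~2 now gives the first claim, and Lemma~\ref{lem:key} gives
\eqref{eq:remainder}.
\end{proof}

\subsection{Interpolation}

Inequality \eqref{eq:remainder} applies to directions that are dominated by
the Gaussian covariance. This is automatic when each summand takes a bounded
number of equally likely values, so we begin with that case.

\begin{lemma}\label{lem:four}
Let $Z$ be a sum of $N$ independent centered vectors $X_i$. Suppose that
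$X_i$ is uniform on a list $x_{i1},\ldots,x_{i4}\in\frac12\cB$. If $G$ is the
centered Gaussian vector with the covariance of $Z$, then
$Z\approx_\kappa G$ with $\kappa=CL(u+\log N)^3$.
\end{lemma}

\begin{proof}
Let $\Sigma_i:=\frac14\sum_lx_{il}x_{il}^\top$ and $\Sigma:=\sum_i\Sigma_i$.
Let $\cV_i$ be the list of the $36$ vectors $x_{il}-x_{ik}$,
$-x_{il}-x_{ik}$ and $-x_{ik}$. Each $z\in\cV_i$ lies in $\cB$ and satisfies
$zz^\top\preceq16\Sigma_i$. Hence
\begin{equation}\label{eq:dominated}
\sum_i\sum_{z\in\cV_i}zz^\top\preceq576\,\Sigma.
\end{equation}
For $s\in[0,1]$, put $a:=\sqrt s$ and $\rho_s:=1+1/N-s$. Let $\psi\ge0$ be an
integrable function, to be chosen below, and define
\[
H_\pm(s):=\EE F_{\rho_s\Sigma}
\Big(c\pm\Psi\int_0^s\psi(r)\,dr+aZ\Big).
\]
Evaluate $p$, $W$ and $R$ at the random point in this formula. For $s>0$,
Lemma~\ref{lem:heat} gives
\begin{equation}\label{eq:derivative}
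H_\pm'(s)=\pm\psi(s)\,\EE\ip p\Psi
+\sum_i\EE\Big[\frac{\ip p{X_i}}{2a}-\frac12\tr(W\Sigma_i)\Big].
\end{equation}

Fix $i$, condition on the other summands, and write $x_k:=x_{ik}$ and
$F:=F_{\rho_s\Sigma}$. The base point is $y+ax_k$, where $y$ is fixed and
$k$ is uniform. Denote the quantities at that point by $p_k$, $\cE_k$ and
$R_k$, and put
\[
\varrho:=\avg_k\sum_{z\in\cV_i}|R_k(az)|,\qquad
E_1:=\avg_{k,l}\cE_k(x_l),\qquad E_2:=\avg_k\cE_k(x_k).
\]
The conditional mean of the $i$th bracket in \eqref{eq:derivative} is
$(2a)^{-1}\avg_k\ip{p_k}{x_k}-E_1/2$. Expand $F(y+ax_l)$ about $y+ax_k$, and
average over $k$ and $l$. Since $\sum_lx_l=0$,
\[
\Big|a\avg_k\ip{p_k}{x_k}-\frac s2(E_1+E_2)\Big|\le\varrho.
\]
Next, let $\Delta_l:=F(y+ax_l)+F(y-ax_l)-2F(y)$. Expanding all three terms
about $y+ax_k$ gives, for every $k$ and $l$,
\[
\Delta_l=s\,\cE_k(x_l)+R_k(a(x_l-x_k))+R_k(-a(x_l+x_k))-2R_k(-ax_k).
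\]
Averaging over all pairs, and then over the pairs with $k=l$, shows that
$sE_1$ and $sE_2$ are both within $2\varrho$ of $\avg_l\Delta_l$. The
conditional mean is therefore at most $3\varrho/(2s)$ in absolute value.

Now apply \eqref{eq:remainder} to all the vectors $az$, with $z\in\cV_i$ and
$i\le N$. By \eqref{eq:dominated}, we may take $\lambda=\rho_s/(576s)$.
Choose $J:=\lceil(u+\log N)/\log2\rceil$, so that
$N2^{-J}D\le De^{-u}\le\ip p\Psi$. The sum in \eqref{eq:derivative} is then
bounded in absolute value by
\[
\frac3{2s}\,\EE\sum_i\sum_{z\in\cV_i}|R(az)|
\le C\Big(\frac{J^2}{\rho_s}+\frac1{\sqrt s}\Big)\EE\ip p\Psi.
\]
Let $\psi(s)$ be the coefficient of $\EE\ip p\Psi$ on the right. Then $H_+$
is nondecreasing, $H_-$ is nonincreasing, and
$\kappa_0:=\int_0^1\psi\le C(u+\log N)^3$. With $\tilde F:=F_{\Sigma/N}$, this
says that, for every $c$,
\[
\EE\tilde F(Z+c-\kappa_0\Psi)\le\EE\tilde F(G+c)
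\le\EE\tilde F(Z+c+\kappa_0\Psi).
\]
The representation $G=\frac12\sum_{i,l}g_{il}x_{il}$ shows that $G/\sqrt N$
is negligible. Together with \eqref{eq:lse} and \eqref{eq:noise}, this gives
$\tilde F(x-2\Psi)\le\max x\le\tilde F(x)$. Hence
$Z\approx_{5L(\kappa_0+2)}G$.
\end{proof}

\begin{lemma}\label{lem:general}
The conclusion of Lemma~\ref{lem:four} holds for every sum of $N$
independent centered vectors with values in $\cB$.
\end{lemma}

\begin{proof}
For each $i$, take four independent copies $X_i^1,\ldots,X_i^4$ with average
$\bar X_i$. Let $I_i$ be independent uniform indices in $\{1,2,3,4\}$, and
put $Z^\circ:=\sum_i(X_i^{I_i}-\bar X_i)$. Conditionally on the copies,
Lemma~\ref{lem:four} applies to $Z^\circ/4$ and to $-Z^\circ/4$, with the
same Gaussian vector. Thus
\[
\sum_i\bar X_i+Z^\circ\ \approx_{CL(u+\log N)^3}\ \sum_i\bar X_i-Z^\circ.
\]
The left side has the law of $Z$. The right side has the law of
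\[
Z^{(1)}:=\tfrac12\sum_i(X_i^1+X_i^2+X_i^3-X_i^4).
\]
This is a sum of $4N$ independent centered vectors in $\frac12\cB$, and its
covariance is that of $Z$. Repeat the construction. After $j$ steps, the
accumulated constant is at most
\[
CL\sum_{l\ge0}2^{-l}\{u+\log(4^lN)\}^3\le CL(u+\log N)^3.
\]
The resulting vector $Z^{(j)}$ is $2^{-j}$ times a signed sum of $4^j$
independent copies of $Z$. It converges in law to $G$ by the central limit
theorem. Its second moments are constant, so the expected maxima converge as
well.
\end{proof}

\subsection{Proofs of the main statements}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a link $e=(x,x')$ at level $k$, put $X_{i,k}(e):=X_i(x)-X_i(x')$. Then
$X_i(t)=\sum_kX_{i,k}(e_k(t))$ almost surely, with finitely many nonzero
terms. Since $d(x,x')\le3r_k$, the variable $V:=|X_{i,k}(e)|/(3r_k)$ has tail
at most $2e^{-r}$ at $r$. Therefore
\begin{equation}\label{eq:tail}
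\EE[e^{V/2}\one\{V>B\}]\le4e^{-B/2},\qquad B\ge0.
\end{equation}

Take $B:=2\log(4n)$. For $k\le L$, let $\tilde X_{i,k}(e)$ be the centered
version of $X_{i,k}(e)\one\{V\le B\}$. Put
$\tilde X_i(t):=\sum_{k\le L}\tilde X_{i,k}(e_k(t))$ and
$\tilde Z:=\sum_i\tilde X_i$. Then $\tilde X_i\in6B\cB$. Replace the sums
over $i$ of all the link variables, truncated or not, by a centered Gaussian
family with the same joint covariance. This defines $G$ and $\tilde G$ on one
space. Lemma~\ref{lem:general} gives
$\tilde Z\approx_{CBL\Lambda^3}\tilde G$.

For any random variable $U$, both $\log\EE e^{\pm(U-\EE U)}$ and $\Var U$ are
at most $\EE[e^{|U|}\one\{U\ne0\}]$. Apply this to the discarded part of
$X_{i,k}(e)/(6r_k)$. By \eqref{eq:tail}, the bound is $1/n$ when $k\le L$ and
$4$ when $k>L$. Summing over $i$ shows that $(Z-\tilde Z)/6$ and
$(G-\tilde G)/6$ are negligible. By \eqref{eq:coupling},
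\begin{equation}\label{eq:final}
Z\approx_\kappa G,\qquad\kappa=12+CBL\Lambda^3\le C\Lambda^5.
\end{equation}
Lemma~\ref{lem:chain} completes the proof. For bounded summands, take $B=1$.
Nothing is then discarded at the levels $k\le L$, and $\kappa\le C\Lambda^4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:global}]
Choose an admissible sequence $(T_k)$ that attains $\gamma_1(T,d)$ within a
factor $2$. Let $\mu$ be the mixture of the uniform laws on $T_k$, with
weights $2^{-k-1}$. If $r\ge d(t,T_k)$, then
$\log(1/\mu(B_d(t,r)))\le2^{k+1}$. Using the smallest such $k$ and
integrating in $r$, we get
\[
\Phi(t)\le8v(t)+4\sum_k2^kd(t,T_k).
\]
Also, $v\le2\gamma_1(T,d)$. Apply Theorem~\ref{thm:main} with $u=1$. The
expectations are finite because
$\gamma_2(T,\sigma)\le C\sqrt n\,\gamma_1(T,d)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Order $T$ so that each point is farthest from the preceding ones. Let $T_0$
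consist of the first point and, for $k\ge1$, let $T_k$ consist of the first
$\min\{2^{2^k},|T|\}$ points. Put $\epsilon_k:=\max_td(t,T_k)$. At most
$C\log(en)$ of these numbers are nonzero, and
$\sum_k2^k\epsilon_k\ge\gamma_1(T,d)$. If $\epsilon_k>0$, the first
$|T_k|+1$ points are $\epsilon_k$-separated. Hence there is an $r$-separated
set $H$, with $h:=\log|H|\in[\log2,n]$, such that
\[
rh\ge\frac{\gamma_1(T,d)}{C\log(en)}.
\]

Let $(\delta_s)_{s\in H}$ be independent Bernoulli variables with mean $q$,
and define
\[
X(t):=\frac12\sum_{s\in H}(\delta_s-q)\big(r/2-d(s,t)\big)_+.
\]
By the separation of $H$, this function is $\frac12$-Lipschitz. Its
independent copies, after subtracting the value at $t_0$, are bounded
summands that satisfy \eqref{eq:subexp}. The subtraction does not change
expected maxima. Take the drift to be zero on a set $H'\subseteq H$, and let
it tend to $-\infty$ elsewhere. The discrepancy tends to $r/4$ times
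\[
\Delta:=\Big|\EE\max_{s\in H'}B_s-nq-\sqrt{nq(1-q)}\;\EE\max_{s\in H'}g_s\Big|.
\]
Here the $B_s$ are independent and binomial with parameters $(n,q)$, and the
$g_s$ are independent and standard Gaussian. Put $a:=10^{-3}$.

If $h\ge7$, take $H'=H$, $j:=\lfloor h/7\rfloor$ and $q:=aj/n$. Then
\[
\PP\{B_s\ge j\}\ge(nq/j)^j(1-q)^n\ge a^je^{-2aj}\ge e^{-7j}\ge1/|H|.
\]
Thus $\EE\max B_s\ge(1-1/e)j$. The Gaussian term is at most
$\sqrt{2ajh}\le j\sqrt{28a}$, so $\Delta\ge0.4j\ge h/35$.

If $h<7$, take $|H'|=2$ and $q:=a/n$. Then $\EE\max B_s-nq\le a$, while the
Gaussian term is $\sqrt{a(1-q)/\pi}$. Hence $\Delta\ge0.01$. In both cases
$\Delta\ge h/C$, as required.
\end{proof}

\section{Proofs in Section~\ref{sec:envelopes}}\label{app:envelopes}

\begin{proof}[Proof of Theorem~\ref{thm:envelope}]
Let $U$ be the process for which $M$ is an envelope, and let $V$ be the
other one. Write $C_Q$ for the constant in $Q$. We may replace $M$ by
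$\max\{M,Q\}$. We may also assume that $S$ is finite, and that $v>0$ and
$M<\infty$ on $S$. Put $\vartheta:=\varepsilon/4$. We first rescale every
index so that its envelope is of order one.

Let $T^*:=\{\pm2^{-j}:j\in\mathbb Z\}\times T$, with anchor $(1,t_0)$ and
pseudo-metric
\[
d^*((a,s),(a',t)):=
\begin{cases}|a|\,d(s,t),&a=a',\\|a|v(s)+|a'|v(t),&a\ne a'.\end{cases}
\]
The processes $X_i^*(a,t):=aX_i(t)$ satisfy \eqref{eq:subexp} for $2d^*$,
because $\min\{1,4e^{-2x}\}\le2e^{-x}$. Let
$i(t):=\lfloor\log_2v(t)\rfloor$, with $i(t):=0$ when $v(t)=0$. Define a
prior by
\[
\mu^*(\{a\}\times dt):=\frac{c_0}{1+(j-i(t))^2}\,\mu(dt),\qquad|a|=2^{-j},
\]
where $c_0\ge1/7$ is the normalizing constant. Let $v^*$ and $\Phi^*$ be the
radius and functional associated with $d^*$ and $\mu^*$.

For $t\in S$, put $a_t:=2^{-\lfloor\log_2M(t)\rfloor}$ and $y:=M(t)/v(t)$.
Then $1\le a_tM(t)<2$ and $y\ge y_0:=C_Q\varepsilon^{-2}\Lambda_*^6$. If
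$d(s,t)\le v(t)/2$, then $|i(s)-i(t)|\le1$. Therefore, for $r\le v(t)/2$,
\[
\mu^*\big(B_{d^*}((\pm a_t,t),a_tr)\big)
\ge\frac{\mu(B_d(t,r))}{7(3+\log_2y)^2}.
\]
By monotonicity, the integral that defines $\Phi^*$ is at most eight times
its part over $[0,v^*/2]$. Since $(\log y)/y$ decreases for $y\ge e$, we get
\begin{equation}\label{eq:rescaled}
(\Phi^*+\Lambda_*v^*)(\pm a_t,t)
\le C\,\frac{\Phi(t)+\Lambda_*v(t)}{M(t)}+C\,\frac{\log y_0}{y_0}
\le\frac{C\log C_Q}{C_Q}\cdot\frac{\varepsilon^2}{\Lambda_*^5}.
\end{equation}

Apply Theorem~\ref{thm:main} to the set formed by the anchor and the points
$(\pm a_t,t)$, $t\in S$. On this set $v^*\le1$. Take $u:=A\Lambda_*$, where
$A$ is an absolute constant so large that the constant part of the penalty
is at most $\vartheta^2\delta$. Then take $C_Q$ so large that, by
\eqref{eq:rescaled}, the remaining part is at most $\vartheta^2$. That part
vanishes at the anchor.

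Define $\hat U:=\max_{t\in S}a_t(|U_t|-M(t))$ and
$\varphi_U(x):=\EE(\hat U-x)_+$, and likewise for $V$. Use the drift $0$ at
the anchor and $-a_tM(t)-x$ at $(\pm a_t,t)$. For every real $x$, we obtain
\[
\varphi_V(x+\vartheta^2)\le\varphi_U(x)+\vartheta^2\delta,\qquad
\varphi_U(x+\vartheta^2)\le\varphi_V(x)+\vartheta^2\delta.
\]
Since $\PP\{\hat U>0\}\le\delta$, it follows that
\begin{align*}
\vartheta\,\PP\{\hat V>\vartheta+\vartheta^2\}
&\le\varphi_V(\vartheta^2)-\varphi_V(\vartheta+\vartheta^2)\\
&\le\varphi_U(0)-\varphi_U(\vartheta+2\vartheta^2)+2\vartheta^2\delta
\le(\vartheta+4\vartheta^2)\delta.
\end{align*}
Thus $\hat V\le\varepsilon$ with probability at least
$1-(1+\varepsilon)\delta$. On this event,
$|V_t|\le M(t)+\varepsilon/a_t\le(1+\varepsilon)M(t)$ for all $t\in S$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
Put $m:=\frac32\max_H\max\{M,Q\}$ and $\sigma_H:=\max_H\sigma(t,t_0)$.
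Theorem~\ref{thm:envelope} gives $\PP\{\max_H|G_t|>m\}\le3\delta/2\le3/8$.
Considering one coordinate shows that $\sigma_H\sqrt{\log(1/\delta)}\le Cm$.
The median of $\max_H|G_t|$ is at most $m$, so Gaussian concentration gives
$\EE\max_H|G_t|\le m+C\sigma_H\le Cm$. The majorizing measure theorem then
bounds $\gamma_2(H,\sigma)$ by $Cm$.
\end{proof}

\section{Proofs in Section~\ref{sec:diffusion}}\label{app:diffusion}

In this appendix, constants may depend on $b$ and $\varsigma$, and $\sigma$
is the $L^2$ metric of $G$. Let $\tau_0$ be the first hitting time of $0$.
For $i\ge1$, let $\tau_i$ be the first return to $0$ after the first visit to
$1$ that follows $\tau_{i-1}$. By the strong Markov property, the cycles
between these times are independent and identically distributed, and they
are independent of the path before $\tau_0$. Write
$l_i:=\tau_i-\tau_{i-1}$ and $m:=\EE l_1$.

\begin{lemma}\label{lem:hitting}
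The variables $\tau_0$ and $l_1$ have a finite exponential moment.
\end{lemma}

\begin{proof}
Consider the time $\tau'$ needed to hit a point $x_0$ from the right. On
$[x_0,\infty)$, choose $\psi>0$ with
$\psi'/\psi=\min\{\gamma,-\gamma-2b/\varsigma^2\}$. This ratio equals
$\gamma$ for large $x$. Hence $V(x):=1+\int_{x_0}^x\psi$ satisfies
$V\le C\psi\le Ce^{\gamma|x|}$, and
\[
\tfrac12\varsigma^2V''+bV'\le-\tfrac12\gamma\varsigma^2\psi\le-\lambda V
\]
for some $\lambda>0$. By It\^o's formula and optional stopping,
$\EE_xe^{\lambda\tau'}\le V(x)$. The argument from the left is symmetric. The
invariant density is proportional to
$\varsigma^{-2}(x)\exp(\int_0^x2b/\varsigma^2)$, which is
$O(e^{-2\gamma|x|})$. The bound on the exponential moment is therefore
$\nu$-integrable. Apply it with $x_0=0$ and $x_0=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diffusion}]
By scaling, we may work with $U:=\sqrt\tau Z^\tau$ and a pseudo-metric
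satisfying $d(s,t)\ge\|\bar f_s-\bar f_t\|_\infty$. In the notation of
Appendix~\ref{app:main}, we must show that
$U\approx_{C\Lambda^5}\sqrt\tau\,G$.

Let $X_i(t):=\int_{\tau_{i-1}}^{\tau_i}\bar f_t(\mathsf X_s)\,ds$ and
$Z_j:=\sum_{i\le j}X_i$. By Lemma~\ref{lem:regenerative} and polarization,
$X_i$ is centered and has the covariance of $\sqrt m\,G$. Since
$|X_i(s)-X_i(t)|\le l_id(s,t)$, Lemma~\ref{lem:hitting} shows that $X_i/C$
satisfies \eqref{eq:subexp}. It also shows that $G/C$ is negligible. For a
large constant $A$, put
\[
n_-:=\big\lfloor(\sqrt{\tau/m}-A\sqrt\Lambda)_+^2\big\rfloor,\qquad
n_+:=\big\lceil(\sqrt{\tau/m}+A\sqrt\Lambda)^2\big\rceil.
\]
Then $u+\log n_+\le C\Lambda$ and
$|\sqrt{mn_\pm}-\sqrt\tau|\le C\sqrt\Lambda$. By \eqref{eq:final} and
\eqref{eq:coupling},
\begin{equation}\label{eq:cycles}
Z_{n_\pm}\approx_{C\Lambda^5}\sqrt{mn_\pm}\,G
\approx_{C\sqrt\Lambda}\sqrt\tau\,G.
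\end{equation}
The first relation is trivial if $n_-=0$.

Let $N:=\min\{i\ge0:\tau_i\ge\tau\}$ and $N':=\min\{\max\{N,n_-\},n_+\}$.
These are stopping times for the cycle filtration. For each $c$, the sequence
$\max(Z_j+c)$ is a submartingale. Its mean at $N'$ therefore lies between its
means at $n_-$ and $n_+$. By \eqref{eq:cycles},
$Z_{N'}\approx_{C\Lambda^5}\sqrt\tau\,G$.

It remains to compare $U$ with $Z_{N'}$. We have
$|U(t)-Z_{N'}(t)|\le\varpi\,v(t)$, where
\[
\varpi:=\tau_0+\max_{i\le n_+}l_i+(\tau+\tau_{n_+})\one\{N\ne N'\}.
\]
Bernstein's inequality for the $l_i$, together with the tail of $\tau_0$,
gives $\PP\{N\ne N'\}\le C\exp(-A^2\Lambda/C)$, with $C$ independent of $A$.
Fix $A$ large. The Cauchy--Schwarz inequality for the last term of $\varpi$,
and a union bound for the first two, give
$\EE(\varpi-C\Lambda)_+\le e^{-u}$. Hence
\[
\EE\max\{\pm(U-Z_{N'})-C\Lambda v\}\le De^{-u}.
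\]
By Lemma~\ref{lem:chain} and \eqref{eq:coupling},
$U\approx_{C\Lambda}Z_{N'}$. This proves the conclusion of
Theorem~\ref{thm:main}.

The other three statements were deduced from that conclusion alone. In the
proof of Theorem~\ref{thm:envelope}, apply it to the family
$(af_t)_{(a,t)\in T^*}$, for which $d^*$ is an admissible pseudo-metric.
\end{proof}

\section{Proofs in Section~\ref{sec:empirical}}\label{app:empirical}

\begin{proof}[Proof of Corollaries~\ref{cor:empirical}
and~\ref{cor:bernoulli}]
Subtracting the value of a centered process at a fixed index does not change
its expected supremum, so any index can serve as the anchor. Apply the
bounded case of Corollary~\ref{cor:global}. For the empirical process, use
$d(f,h):=4\|f-h\|_\infty/\sqrt n$. For the Bernoulli process, use
$d(s,t):=2\|s-t\|_\infty$ and a countable dense subset of $T$. In both cases
the summands are $\frac12$-Lipschitz for $d$, so \eqref{eq:subexp} holds.
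\end{proof}

\end{document}
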